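# Level statistics of the Poisson kernel ensemble with an arbitrary mean

Claude

*Autonomous unpublished manuscript*

> The Poisson kernel is a law for an $N\times N$ unitary scattering matrix with prescribed mean $T$. When $T$ is a multiple of the identity, a change of variable turns the eigenvalues into those of Dyson's circular ensemble. We determine how far this fact extends, for $\beta=1,2$ and $4$. At finite $N\ge2$ it holds for no other mean: we compute the coefficient of level repulsion and show that only a scalar mean attains the circular value everywhere. As $N\to\infty$, the mean distribution of unfolded spacings tends to the Wigner–Dyson law if and only if the norm of ${\rm Re}\,(z+T)(z-T)^{-1}$, averaged over the unit circle, is $o(N)$. A second necessary and sufficient condition governs convergence to the sine process at a prescribed point. Nilpotent means give examples with exactly constant density in which universality fails.

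## 1 Introduction

Dyson's circular ensembles are the invariant probability measures $dS$ on the sets $\mathcal U_N$ of symmetric unitary ($\beta=1$), unitary ($\beta=2$) and self dual unitary ($\beta=4$) matrices. The eigenvalues have a probability density function (p.d.f.) proportional to

$$\prod_{1\le j<k\le N}|e^{i\theta_k}-e^{i\theta_j}|^\beta. \tag{1.1}$$

The eigenvectors are independent of the eigenvalues and form a uniformly distributed orthonormal basis of $\mathbb F^N$, where $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ respectively. For $\beta=4$ we use complex matrices of size $2N$, and count each doubly degenerate eigenvalue once, including in traces and determinants.

By a *mean* we understand a matrix $T$ with operator norm $\|T\|<1$, symmetric if $\beta=1$ and self dual if $\beta=4$. The Poisson kernel ensemble is the probability measure

$$\left(\frac{\det(1-TT^\dagger)}{|\det(1-T^\dagger S)|^2}\right)^{\beta(N-1)/2+1}dS. \tag{1.2}$$

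It has the reproducing property $\mathbb E S^k=T^k$, $k\ge0$ [10, 12], and it describes a chaotic cavity with non-ideal leads [4, 9].

Baker, Forrester and Pearce [1] studied the case $T=\mu1_N$, in which the eigenvalues form a log-gas attracted by a charge of order $N$. They used a Möbius map of the circle to obtain the correlation functions from those of (1.1). The Hermitian form of this reduction is in Brouwer [4]. For a general mean, (1.2) couples eigenvalues to eigenvectors and the log-gas description is lost. Our question is for which $T$ the conclusion survives.

The answer is expressed through the positive definite matrix

$$P(\theta)=(1-e^{-i\theta}T)^{-1}+(1-e^{i\theta}T^\dagger)^{-1}-1. \tag{1.3}$$

By the reproducing property, $P(\theta)\,d\theta/2\pi$ is the average of the projection valued spectral measure of $S$. The eigenvalue density is therefore $\rho={\rm tr}\,P/2\pi$. Also, $P/{\rm tr}\,P$ is the average projector onto an eigenvector, given that its eigenvalue is $e^{i\theta}$. We denote the eigenvalues of $P/{\rm tr}\,P$ by $q_1(\theta),\dots,q_N(\theta)$, and put

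$$m(T)=\frac1{2\pi N}\int_0^{2\pi}\|P(\theta)\|\,d\theta=\frac1N\int_0^{2\pi}\max_jq_j(\theta)\,\rho(\theta)\,d\theta. \tag{1.4}$$

Thus $1/N\le m(T)\le1$. A small value says that a typical eigenvector is delocalized, in the sense that, given its eigenvalue, it has small mean square overlap with every fixed direction.

To unfold the spectrum, let $n(\theta)=\int_0^\theta\rho$. The points $n(\theta_j)+kN$, $k\in\mathbb Z$, form a process $\Xi_T$ of unit density. For $T=\mu1_N$ this unfolding is the Möbius map used in [1], up to rotation and scale. Let $\nu_T$ be the expected empirical distribution of the $N$ spacings in a period. Let $E_T(s)$ be the probability that $(x,x+s]$ contains no point, with $x$ uniform on $[0,N)$ and independent of $S$. Since the mean spacing is one,

$$E_T(s)=1-s+\int(s-u)_+\,d\nu_T(u). \tag{1.5}$$

For $T=0$ and $N\to\infty$, the process converges to the sine process with parameter $\beta$ [7, 11]. We write $\nu_\infty$ for its spacing law (the Wigner–Dyson law) and $E_\infty$ for its gap probability. Our main result is as follows.

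*Let $\beta=1,2$ or $4$, and let $T_N$ be any sequence of means of size $N\to\infty$. Then the following are equivalent:*

1. *$m(T_N)\to0$;*
2. *$\nu_{T_N}\to\nu_\infty$ weakly;*
3. *$\Xi_{T_N}-x$, with $x$ uniform as above, converges in distribution to the sine process.*

*Moreover, for every $N\ge2$ and every mean $T$,*

$$|E_T(s)-E_0(s)|\le s\sqrt{2m(T)/\beta},\qquad 0<s<N, \tag{1.6}$$

$$\sup_{0<s\le1}\big(E_\infty(s)-E_T(s)\big)\ge c\,m(T)^{2\beta+7}. \tag{1.7}$$

Here $E_0$ refers to the circular ensemble of the same size. Throughout, $c$ and $C$ denote positive absolute constants. The exponents in (1.6) and (1.7) are not claimed to be optimal.

Earlier universality results for the Poisson kernel, such as [4, 8], derive the law (1.2) from a random Hamiltonian, which is a different problem. We know of no previous criterion for its eigenvalue statistics with a general mean. Closest in method is the work of Berkolaiko and Winn [3] on quantum graphs. They identify the spacing statistics of the zeros of $\det(1-e^{ikL}U)$ with eigenphase statistics, in the limit in which the bond lengths $L$ become equal. The role of $L$ is played here by a matrix with the spectrum of $P(\theta)$, which need not be close to a scalar. For sums of randomly rotated Hermitian matrices, Che and Landon [5] proved bulk universality under regularity assumptions on the spectra. No such assumption is made here.

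In Section 2 we show that the number of eigenvalues in an interval is governed by $N$ weights, and we prove (1.6). In Section 3 we compute the level repulsion, and bound it uniformly in $N$. It follows that the exact reduction to (1.1) is possible only for a scalar mean. Section 4 gives the criterion at a prescribed point, and completes the proof of the main result. Examples are in Section 5, including the optimal conditions on $\|T\|$ alone.

## 2 The Poisson kernel with a general mean

### 2.1 The characteristic function

Put $D=(1-T^\dagger T)^{1/2}$ and $D_*=(1-TT^\dagger)^{1/2}$. A theorem of Hua [10] (see [4, eqs. (4.11) and (4.14)]) says that

$$\Psi(S)=-T+D_*S(1-T^\dagger S)^{-1}D$$

is a bijection of $\mathcal U_N$ which carries (1.2) to the circular ensemble. Subtraction gives

$$\Psi(S)-\Psi(S')=D_*(1-ST^\dagger)^{-1}(S-S')(1-T^\dagger S')^{-1}D. \tag{2.1}$$

Hence the eigenphases of $S$, with multiplicity, are the solutions of

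$$\det\big(U-\Theta(\theta)\big)=0,\qquad \Theta(\theta):=\Psi(e^{i\theta}1_N), \tag{2.2}$$

where $U=\Psi(S)$ belongs to the circular ensemble. The matrix $\Theta$ is the characteristic function of Sz.-Nagy and Foias [15], and (2.2) is the matrix version of Clark's description of unitary perturbations [6].

With $z=e^{i\theta}$ we have $\Theta=D_*(1-zT^\dagger)^{-1}(z-T)D^{-1}$ and $d\Theta/dz=D_*(1-zT^\dagger)^{-2}D$. Setting $B=D(1-\bar zT)^{-1}$, we find

$$Q:=-i\Theta^{-1}\frac{d\Theta}{d\theta}=BB^\dagger,\qquad P=B^\dagger B. \tag{2.3}$$

So $Q$ is positive definite and has the same eigenvalues as $P$.

### 2.2 The weights of an interval

For a unitary matrix $V$, let $2\pi\eta(V)$ be the sum of its eigenphases, taken in $[0,2\pi)$. For $U\in\mathcal U_N$ and $\Omega$ self adjoint over $\mathbb F$, define

$$\xi(U;\Omega)={\rm tr}\,\Omega+\eta(U^{-1})-\eta(U^{-1}e^{2\pi i\Omega}). \tag{2.4}$$

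Call a continuous path $W(t)\in\mathcal U_N$, $0\le t\le t_0$, *increasing* if $W(0)=1$ and, for $t>0$, it is analytic with $-iW^{-1}W'>0$ and $\det(1-W)\ne0$. Its eigenphases increase within $(0,2\pi)$, so $W(t_0)=e^{2\pi i\Omega}$ with $0<\Omega<1$.

An eigenphase of $U^{-1}W(t)$ with unit eigenvector $y$ has derivative $y^\dagger(-iW^{-1}W')y>0$. The total increase of these eigenphases is $2\pi\,{\rm tr}\,\Omega$. Counting their passages through multiples of $2\pi$ gives, with multiplicity,

$$\#\{t\in(0,t_0]:\det(U-W(t))=0\}=\xi(U;\Omega). \tag{2.5}$$

In particular the count depends only on the endpoint of the path.

Now let $J=(n(a),n(b)]$ have length $|J|<N$, and let $\xi(J)$ be the number of points of $\Xi_T$ in $J$. Choose a square root $V\in\mathcal U_N$ of $\Theta(a)$. By (2.1) and (2.3), the path $V^{-1}\Theta(a+t)V^{-1}$, $0\le t\le b-a$, is increasing. Write its endpoint as $e^{2\pi i\Omega_J}$. Then

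$$\xi(J)=\xi(\tilde U;\Omega_J), \tag{2.6}$$

where $\tilde U=V^{-1}UV^{-1}$ belongs to the circular ensemble and does not depend on $b$.

We call the eigenvalues $\omega_j(J)\in(0,1)$ of $\Omega_J$ the *weights* of $J$, and denote the largest by $\omega_*(J)$. Equivalently, the $e^{2\pi i\omega_j}$ are the eigenvalues of $\Theta(a)^{-1}\Theta(b)$. For normal $T$, the weights are the harmonic measures of the arc seen from the eigenvalues of $T$. The formula for the derivative of an eigenphase shows that $\omega_*(J)$ increases when $J$ is enlarged at either end, and that

$$\sum_j\omega_j(J)=|J|,\qquad \omega_*(J)\le\frac1{2\pi}\int_a^b\|P(\theta)\|\,d\theta. \tag{2.7}$$

### 2.3 A crossing formula

We need a formula of Kac–Rice type. Treating eigenvalues as crossings of a flow follows Barra and Gaspard [2], and the average over an auxiliary phase used below appears in [3].

For $\Omega$ self adjoint over $\mathbb F$, the flow $U_t=e^{-i\pi t\Omega}Ue^{-i\pi t\Omega}$ preserves the circular ensemble. Put $M_N(k)=\int_{\mathcal U_N}|\det(1-U)|^k\,dU$, with $M_0(k)=1$. Let $\hat U=1_v\oplus U'$, where $v$ is uniform on the unit sphere of $\mathbb F^N$, and $U'$ acts on $v^\perp$ with law $|\det(1-U')|^\beta dU'/M_{N-1}(\beta)$. Then for measurable $F\ge0$,

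$$\mathbb E\sum_{t\in(0,1]:\ \det(1-U_t)=0}F(U_t,t)=N\int_0^1\mathbb E\big[\,|v^\dagger\Omega v|\,F(\hat U,t)\big]\,dt. \tag{2.8}$$

To prove this, choose the eigenphases $\phi_j(t)$ and unit eigenvectors $v_j(t)$ of $U_t$ analytically, so that $\phi_j'=-2\pi v_j^\dagger\Omega v_j$. Replace $U$ by $e^{-i\chi}U$, which has the same law, and average over $\chi\in[0,2\pi)$. The substitution $\chi=\phi_j(t)$ turns the left side into

$$\mathbb E\sum_j\int_0^1|v_j^\dagger\Omega v_j|\,F(e^{-i\phi_j}U_t,t)\,dt.$$

For fixed $t$ and uniformly chosen $j$, the matrix $e^{-i\phi_j}U_t$ has the law of $\hat U$, by (1.1). This gives (2.8).

Almost surely $U_t$ has a repeated eigenvalue for only finitely many $t\in[0,1]$. The same average over $\chi$ therefore shows that almost surely every crossing is simple.

### 2.4 Comparison with the circular ensemble

Let $s={\rm tr}\,\Omega\in(0,N)$. The quantity $\xi(U;\frac sN1_N)$ is the number of eigenphases of $U$ in $(0,2\pi s/N]$. We claim that

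$$\Pr\Big(\xi(U;\Omega)\ne\xi(U;\tfrac sN1_N)\Big)\le\sqrt{(2/\beta)\,{\rm tr}\,\Omega^2}. \tag{2.9}$$

Run the flow generated by the traceless matrix $\Omega^\circ=\Omega-s/N$, starting from $e^{-2\pi is/N}U$. The determinant is constant along it. By (2.4), the two counts therefore agree unless an eigenvalue meets $1$. By (2.8), this has probability at most $N\,\mathbb E|v^\dagger\Omega^\circ v|$. The squared moduli of the components of $v$ have the Dirichlet distribution with parameters $\beta/2$, whence

$$\mathbb E(v^\dagger\Omega^\circ v)^2=\frac{{\rm tr}\,(\Omega^\circ)^2}{N(1+\beta N/2)}.$$

The Cauchy–Schwarz inequality now gives (2.9).

Introduce the average

$$\bar\omega(s)=\frac1N\int_0^N\omega_*\big((x,x+s]\big)\,dx.$$

By (2.7), $\bar\omega(s)\le s\,m(T)$ and ${\rm tr}\,\Omega_J^2\le|J|\,\omega_*(J)$. For $J=(x,x+s]$, the average over $x$ of the probability in (2.9) is thus at most $s\sqrt{2m(T)/\beta}$. In view of (2.6), this proves (1.6).

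## 3 Level repulsion

### 3.1 Statement of the formulas

The expansion of the gap probability of the sine process at small $s$ is classical [7, 11]. With $\gamma_j=\Gamma(1+j\beta/2)$ it reads

$$E_\infty(s)=1-s+A_\beta s^{\beta+2}\big(1+O(s^2)\big),\qquad A_\beta=\frac{(\pi\beta)^\beta\gamma_1^3}{(\beta+1)(\beta+2)\gamma_2\gamma_3}. \tag{3.1}$$

Thus $A_1=A_2=\pi^2/36$ and $A_4=8\pi^4/2025$.

For a general mean, $A_\beta$ is multiplied by a moment of a $2\times2$ Wishart determinant. Let $G$ be an $N\times2$ matrix of independent standard Gaussians in $\mathbb F$, normalized by $\mathbb E|G_{jk}|^2=1$. For $\Omega>0$ with eigenvalues $\omega=(\omega_1,\dots,\omega_N)$, put

$$\Phi(\omega)=\mathbb E\,\det(G^\dagger\Omega G)^{1+\beta/2}.$$

This is homogeneous of degree $\beta+2$. We will establish three statements, each for all $N\ge2$.

*If the weights $\omega$ of $J$ satisfy $\omega_*<1/2$, then*

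$$\mathbb E\binom{\xi(J)}2\le A_\beta\Big(\frac{\tan\pi\omega_*}{\pi\omega_*}\Big)^{\beta+1}\Phi(\omega). \tag{3.2}$$

*For fixed $T$ and $\theta$, and $J=(n(\theta),n(\theta)+s]$,*

$$\lim_{s\to0}s^{-\beta-2}\,\mathbb E\binom{\xi(J)}2=A_\beta\,\Phi(q(\theta)). \tag{3.3}$$

*If $\sum_j\omega_j=1$ and $p_k=\sum_j\omega_j^k$, then*

$$\Phi(\omega)\le\begin{cases}1-p_3,&\beta=1,2,\\ (1-p_3)(1-p_3/4),&\beta=4,\end{cases} \tag{3.4}$$

*with equality when all the $\omega_j$ are equal.*

These have the following consequence. Let $|J|=s\le1/4$. Since $\mathbb E\xi(J)=s$, we have $\Pr(\xi=0)-1+s=\mathbb E(\xi-1)_+\le\mathbb E\binom\xi2$. So (3.2) and (3.4) give, uniformly in $N$ and $T$,

$$\Pr(\xi(J)=0)-1+s\le A_\beta s^{\beta+2}(1+Cs^2)\Big(1-\frac{\omega_*(J)^3}{s^3}\Big). \tag{3.5}$$

A large weight can therefore push the gap probability in only one direction. This is why deviations from (3.1) at different places in the spectrum cannot cancel.

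### 3.2 Two eigenvalues in an interval

The proof of (3.2) uses the crossing formula twice. Each use removes one dimension, by the projection of unitary matrices studied by Neretin [13].

Let $W=e^{2\pi i\Lambda}$ with $0<\Lambda<1$, and split $W$ into blocks according to a unit vector $v\in\mathbb F^N$ and its complement. The block $W_{11}=v^\dagger Wv$ is a complex scalar different from $1$. Taking a Schur complement gives

$$\det(1_v\oplus U'-W)=(1-W_{11})\det(U'-W^v),\qquad W^v=W_{22}+\frac{W_{21}W_{12}}{1-W_{11}}, \tag{3.6}$$

and the two matrices have kernels of the same dimension. The case $U'=1$ shows that $(1-W^v)^{-1}$ is the $22$ block of $(1-W)^{-1}=\frac12+\frac i2\cot\pi\Lambda$. Therefore $W^v=e^{2\pi i\Lambda^v}\in\mathcal U_{N-1}$, where

$$\cot\pi\Lambda^v=(\cot\pi\Lambda)_{22},\qquad0<\Lambda^v<1. \tag{3.7}$$

Now take $\Omega=\Omega_J$, and put $\Omega_\tau=(\tau\Omega)^v$ for $0<\tau\le1$. By (3.7), $K=\cot\pi\Omega_\tau$ has a negative definite derivative in $\tau$, and its eigenvalues tend to $+\infty$ as $\tau\to0$. The path $e^{2\pi i\Omega_\tau}=(K+i)(K-i)^{-1}$ has generator $-2(K+i)^{-1}K'(K-i)^{-1}>0$, and so is increasing.

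By (2.5), $\xi(U;\Omega)$ is the number of crossings of $U_t$ in $(0,1]$. To count pairs of crossings, apply (2.8) with $F(U_t,t)$ the number of crossings later than $t$. With $\tau=1-t$, equations (3.6) and (2.5) give

$$F(\hat U,t)=\#\{r\in(0,\tau]:\det(\hat U-e^{2\pi ir\Omega})=0\}=\xi(U';\Omega_\tau).$$

Hence

$$\mathbb E\binom\xi2=\frac N{M_{N-1}(\beta)}\int_0^1d\tau\ \mathbb E\Big[v^\dagger\Omega v\int|\det(1-U')|^\beta\,\xi(U';\Omega_\tau)\,dU'\Big].$$

Apply (2.8) again to the inner integral, in dimension $N-1$ and with time variable $\sigma$. Along this flow $|\det(1-U')|=|\det(U'_\sigma-Z)|$, where $Z=e^{-2\pi i\sigma\Omega_\tau}$. Using (3.6) once more, we obtain the exact formula

$$\mathbb E\binom\xi2=\frac{N(N-1)}{M_{N-1}(\beta)M_{N-2}(\beta)}\int_0^1\!\!\int_0^1\mathbb E\Big[(v^\dagger\Omega v)(u^\dagger\Omega_\tau u)\,|1-u^\dagger Zu|^\beta R(Z^u)\Big]d\sigma\,d\tau. \tag{3.8}$$

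Here $(v,u)$ is a uniformly distributed orthonormal pair, and

$$R(V)=\int_{\mathcal U_{N-2}}|\det(1-U'')|^\beta\,|\det(V-U'')|^\beta\,dU''.$$

We estimate the factors in turn. By Cauchy–Schwarz and invariance, $R(Z^u)\le R(1)=M_{N-2}(2\beta)$. The spectral theorem gives $|1-u^\dagger Zu|\le2\pi\sigma\,u^\dagger\Omega_\tau u$.

Next, put $h=\tan(\pi\omega_*)/(\pi\omega_*)$, so that $\cot\pi\tau\Omega\ge(h\pi\tau\Omega)^{-1}$. Taking the $22$ block and inverting gives

$$\pi\Omega_\tau\le\tan\pi\Omega_\tau\le h\pi\tau\big(\Omega_{22}-\Omega_{21}\Omega_{11}^{-1}\Omega_{12}\big).$$

Thus $u^\dagger\Omega_\tau u\le h\tau\Delta/(v^\dagger\Omega v)$, where $\Delta$ is the determinant of the compression of $\Omega$ to the plane spanned by $v$ and $u$. The expression in square brackets in (3.8) is consequently at most

$$M_{N-2}(2\beta)\,(2\pi\sigma)^\beta(h\tau)^{\beta+1}\,\Delta^{\beta+1}(v^\dagger\Omega v)^{-\beta}. \tag{3.9}$$

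For a positive definite matrix $H$ on $\mathbb R^d$, the average of $(y\cdot Hy)^{-d/2}$ over the unit sphere is $(\det H)^{-1/2}$. Taking $d=2\beta$ shows that, given the plane, $(v^\dagger\Omega v)^{-\beta}$ has mean $\Delta^{-\beta/2}$.

It remains to evaluate $\mathbb E\Delta^{1+\beta/2}$. The plane spanned by the columns of $G$ is uniform and independent of $G^\dagger G$. Also $(\beta/2)^2\det G^\dagger G$ is a product of independent gamma variables with shapes $N\beta/2$ and $(N-1)\beta/2$. So

$$\mathbb E\Delta^{1+\beta/2}=\frac{\Phi(\omega)}{\Phi(1,\dots,1)},\qquad \Phi(1,\dots,1)=\Big(\frac2\beta\Big)^\beta N(N-1)\frac{\gamma_{N+1}}{\gamma_{N-1}}.$$

The Morris integral [7] states that $M_n(k\beta)=\prod_{j=0}^{n-1}\gamma_j\gamma_{j+2k}/\gamma_{j+k}^2$. It follows that

$$\frac{M_{N-2}(2\beta)}{M_{N-1}(\beta)M_{N-2}(\beta)}=\frac{\gamma_1^3}{\gamma_2\gamma_3}\,\frac{\gamma_{N+1}}{\gamma_{N-1}}.$$

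On substituting in (3.8), all the constants depending on $N$ cancel, and (3.2) results.

For (3.3), note that $\omega/s\to q(\theta)$ as $s\to0$, by (2.3). In this limit $h\to1$, and $Z^u\to1$ by (3.7). The bounds on $|1-u^\dagger Zu|$ and $u^\dagger\Omega_\tau u$ become their leading order terms. So the ratio of the integrand of (3.8) to (3.9) tends to one, and dominated convergence gives (3.3).

### 3.3 $\beta=2$ and $4$

To prove (3.4) we first express $\Phi$, for all three values of $\beta$, through a single random variable. Let $\sum_j\omega_j=1$. The diagonal entries $X,Y$ of $G^\dagger\Omega G$ are independent copies of $\sum_j\omega_j|G_{j1}|^2$, whose $k$th cumulant is $(k-1)!\,(2/\beta)^{k-1}p_k$.

Let $a\pm b$ be the eigenvalues of $G^\dagger\Omega G$. Given these, its eigenvectors are uniformly distributed. Hence $X=a+b\zeta$ and $Y=a-b\zeta$, where $(1+\zeta)/2$ is a Beta$(\beta/2,\beta/2)$ variable independent of $(a,b)$. In particular $\mathbb E\zeta^{2k}=(\frac12)_k/(\frac{\beta+1}2)_k$. The binomial expansion of $(a^2-b^2)^{1+\beta/2}$ now shows that $\Phi=\mathbb EF_\beta(X,Y)$, where

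$$F_\beta(a+x,a-x)=\sum_{k\ge0}\frac{(-1-\frac\beta2)_k\,(\frac{\beta+1}2)_k}{k!\,(\frac12)_k}\,a^{\beta+2-2k}x^{2k}. \tag{3.10}$$

For $\beta=2$ the sum is $a^4-6a^2x^2+5x^4$, so $F_2=3X^2Y^2-XY(X^2+Y^2)$. Therefore

$$\Phi=3(\mathbb EX^2)^2-2\,\mathbb EX^3=1+3p_2^2-4p_3. \tag{3.11}$$

Since $p_2^2\le p_1p_3=p_3$, this gives (3.4).

For $\beta=4$ the sum is $a^6-15a^4x^2+35a^2x^4-21x^6$, so

$$F_4=\tfrac12XY(X^4+Y^4)-5X^2Y^2(X^2+Y^2)+10X^3Y^3.$$

Thus $\Phi=\mathbb EX^5-10\,\mathbb EX^2\,\mathbb EX^4+10(\mathbb EX^3)^2$. Inserting the cumulants gives

$$4\Phi=4-20p_3+15p_2^2-15p_4+30p_2p_3-15p_2^3+6p_5+10p_3^2-15p_2p_4.$$

With $d_k=\sum_j\omega_j^k(\omega_j-p_2)^2$, this can be rearranged as

$$4\Phi=(1-p_3)(4-p_3)-(15-6p_3)d_1-(15d_2-6d_3)-3(p_2p_4-p_3^2).$$

The three subtracted terms are non-negative, because $p_3\le1$, $d_3\le d_2$ and $p_3^2\le p_2p_4$. They vanish for equal weights. This gives (3.4).

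### 3.4 $\beta=1$

Now the series (3.10) does not terminate. Its coefficients are $3/((2k-1)(2k-3))$, so it converges absolutely for $|x|\le a$. Summing it gives

$$F_1=\tfrac9{16}XY(X+Y)-\tfrac1{16}(X^3+Y^3)-\tfrac38XY(X-Y)\log(X/Y).$$

Since $\mathbb EX^2=1+2p_2$ and $\mathbb EX^3=1+6p_2+8p_3$, we have

$$\Phi=1-p_3-\tfrac34(\mathcal L-2p_2),\qquad \mathcal L:=\mathbb E(X^2\log X)-\mathbb EX^2\;\mathbb E(X\log X). \tag{3.12}$$

We must show that $\mathcal L\ge2p_2$. Let $\varepsilon,\varepsilon'$ be standard exponential variables, independent of each other and of $X$. Put $X_j=X+2\omega_j\varepsilon$ and $X_{jk}=X_j+2\omega_k\varepsilon'$. Multiplying a gamma density by its argument raises its shape by one, so

$$\mathbb E\,Xf(X)=\sum_j\omega_j\,\mathbb Ef(X_j), \tag{3.13}$$

$$\mathbb E\,X_jf(X_j)=\sum_k\omega_k\,\mathbb Ef(X_{jk})+2\omega_j\,\mathbb Ef(X_{jj}). \tag{3.14}$$

Write $\ell_j=\mathbb E\log X_j$ and $\kappa_{jk}=\mathbb EX_{jk}^{-1}$. The latter is finite and symmetric in $j,k$. Integration by parts in $\varepsilon'$ gives $\mathbb E\log X_{jk}=\ell_j+2\omega_k\kappa_{jk}$.

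The choice $f(x)=1/x$ in (3.14) gives $\sum_k\omega_k\kappa_{jk}+2\omega_j\kappa_{jj}=1$. Using this, the choice $f=\log$ gives

$$\mathbb E\,X_j\log X_j=(1+2\omega_j)\ell_j+2\omega_j+2\sum_k\omega_k(\omega_k-\omega_j)\kappa_{jk}.$$

Multiply by $\omega_j$ and sum over $j$. The last term cancels by antisymmetry, and by (3.13) the left side becomes $\mathbb E(X^2\log X)$. As $\mathbb E(X\log X)=\sum_j\omega_j\ell_j$, we obtain

$$\mathcal L-2p_2=\sum_{j,k}\omega_j\omega_k(\omega_j-\omega_k)(\ell_j-\ell_k).$$

If $\omega_j\ge\omega_k$ then $X_j\ge X_k$, and so $\ell_j\ge\ell_k$. Every term is thus non-negative, and all vanish for equal weights. This completes the proof of (3.4).

### 3.5 Characterization of a scalar mean

We can now show that the exact reduction used in [1] has no extension.

*Let $N\ge2$. If some homeomorphism of the circle carries the eigenvalues of (1.2) to points with p.d.f. (1.1), then $T=\mu1_N$.*

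Such a map must make the density constant, so it is the unfolding map up to a rotation or reflection. Then $\Xi_T$ and $\Xi_0$ have the same law, and (3.3) gives $\Phi(q(\theta))=\Phi(1/N,\dots,1/N)$ for all $\theta$.

Now $\sum_jq_j^3\ge N^{-2}$, with equality only when the $q_j$ are equal, and the right side of (3.4) is strictly decreasing for $p_3\in[0,1]$. So $\Phi(q(\theta))$ is strictly below the circular value wherever $P(\theta)$ is not a scalar. Hence $P(\theta)$ is a scalar for all $\theta$, and so is $T=\frac1{2\pi}\int_0^{2\pi}e^{i\theta}P(\theta)\,d\theta$.

## 4 The distribution of the eigenvalues for large $N$

### 4.1 The neighbourhood of a prescribed point

*Let $T_N$ be any sequence of means and $x_N$ any real sequence. Then $\Xi_{T_N}-x_N$ converges in distribution to the sine process if and only if*

$$\omega_*\big((x_N-L,x_N+L]\big)\to0\quad\text{for every }L>0. \tag{4.1}$$

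Suppose (4.1) holds, and take finitely many intervals $(x_N-L,x_N-L+s_i]$ with $s_i\le2L$. They have a common left endpoint, so (2.6) represents their counts with a common matrix $\tilde U$. By (2.9), with probability tending to one these counts all equal the corresponding counts for the unfolded eigenphases of $\tilde U$. Their joint law therefore converges to that for the sine process. As $L$ is arbitrary, the process converges.

Conversely, suppose the process converges. Divide $(x_N-L,x_N+L]$ into $k$ intervals of length $s=2L/k\le1/4$. For each such interval $J$ we have $\Pr(\xi(J)=0)\to E_\infty(s)$. Comparison of (3.5) with (3.1) then gives

$$\limsup_{N\to\infty}\omega_*(J)\le Cs^{5/3}.$$

For any arc, $\|\Theta(b)-\Theta(a)\|=\max_j2\sin\pi\omega_j\le2\pi\omega_*$. The triangle inequality and the monotonicity of $\omega_*$ yield

$$\limsup_{N\to\infty}\ \sup_{0<t\le2L}\sin\Big(\pi\omega_*\big((x_N-L,x_N-L+t]\big)\Big)\le CLs^{2/3}.$$

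Letting $k\to\infty$ shows that the left side is zero. The largest weight is continuous in $t$ and starts from $0$, so it cannot pass $1/2$, and (4.1) follows.

### 4.2 The average of the largest weight

To pass from (3.5) to (1.7) we need a converse to the inequality $\bar\omega(s)\le s\,m(T)$. The difficulty is that $Q$ may vary greatly within one mean spacing. We will show that nevertheless, for every mean and every $s=1/k$ with $k\ge2$ an integer,

$$\bar\omega(s)\ge s\big(m(T)-C\sqrt s\big). \tag{4.2}$$

By enlarging $C$ we may assume that $s$ is small. All implied constants in this subsection are absolute.

We use Potapov's factorization [14]. A rational complex matrix function which is analytic in the closed disc and unitary on the circle has the form $V_0B_1(z)\cdots B_d(z)$, where $V_0$ is a constant unitary matrix and

$$B_j(z)=1-\Pi_j+\frac{z-\lambda_j}{1-\bar\lambda_jz}\,\Pi_j.$$

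Here $|\lambda_j|<1$, and $\Pi_j$ is an orthogonal projector of complex rank one. Applied to $\Theta$, with $R_j=B_{j+1}\cdots B_d$, this gives

$$Q(\theta)=\sum_{j=1}^df_j(\theta)\Pi_j(\theta),\qquad f_j=\frac{1-|\lambda_j|^2}{|e^{i\theta}-\lambda_j|^2},\qquad\Pi_j(\theta)=R_j^\dagger\Pi_jR_j.$$

Taking the complex trace shows that $f:=\sum_jf_j\le4\pi\rho$, the factor allowing for $\beta=4$. Hence $d\le2N$. The derivatives of $\Theta$ and of each $R_j$ have norm at most $f$.

Partition the circle, starting anywhere, into $Nk$ arcs $I$ of unfolded length $s$. Each has $\int_If\le4\pi s$, so $\Theta$ and the $\Pi_j(\theta)$ vary by $O(s)$ on it. For $I=(a,b]$, let $\bar f_j$ be the average of $f_j$ over $I$, and put $Q_I=\sum_j\bar f_j\Pi_j(a)$. Then

$$\Theta(a)^{-1}\Theta(b)-1=i\int_I\Theta(a)^{-1}\Theta(\theta)Q(\theta)\,d\theta=i(b-a)Q_I+O(s^2),$$

$$\int_I\|Q-Q_I\|\,d\theta\le\sum_j\int_I|f_j-\bar f_j|\,d\theta+O(s^2).$$

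The first relation gives $(b-a)\|Q_I\|\le2\pi\omega_*(n(I))+O(s^2)$. Adding the second and summing over the arcs, we get

$$2\pi N\,m(T)\le2\pi\sum_I\omega_*(n(I))+\sum_j\sum_I\int_I|f_j-\bar f_j|\,d\theta+O(Ns). \tag{4.3}$$

Fix $j$, put $r=|\lambda_j|$, and let $y(\theta)=(1-r^2)/|e^{i\theta}-\lambda_j|$. Then $f_j=y^2/(1-r^2)$ and $|y'|\le f_j$. So $y$ varies by at most $4\pi s$ on each arc.

On an arc where $y\ge\sqrt s$ somewhere, $f_j$ varies by a factor $1+O(\sqrt s)$. Since $\int_0^{2\pi}f_j=2\pi$, these arcs together contribute $O(\sqrt s)$ to $\sum_I\int_I|f_j-\bar f_j|$.

The remaining arcs lie in $\{y<\sqrt s\}$. Using $|e^{i\theta}-r|\ge|\theta|/\pi$ for $|\theta|\le\pi$, we see that they contribute at most

$$2\int_{\{y<\sqrt s\}}f_j\,d\theta\le2\int_{-\infty}^\infty\min\Big(\frac s{1-r^2},\frac{\pi^2(1-r^2)}{\theta^2}\Big)d\theta=8\pi\sqrt s.$$

The double sum in (4.3) is therefore $O(N\sqrt s)$. Averaging over the starting point of the partition, uniformly in the unfolded variable, gives (4.2).

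### 4.3 The spacing distribution

Write $m=m(T)$, and let $s=1/k\le1/4$. Average (3.5) over the position of $J$, and use Jensen's inequality and (4.2). Subtracting the result from (3.1) gives

$$E_\infty(s)-E_T(s)\ge A_\beta s^{\beta+2}\Big((m-C\sqrt s)_+^3-Cs^2\Big).$$

Choose $k$ so that $c_0m^2/2\le s\le c_0m^2$, with $c_0$ a small absolute constant. Then $C\sqrt s\le m/2$ and $Cs^2\le m^3/16$. The right side is at least $c\,m^{2\beta+7}$, which proves (1.7).

The three conditions of the introduction can now be compared.

Suppose $m(T_N)\to0$. By Section 2.4, the counts in finitely many intervals $(x,x+s_i]$ agree with those of a single circular ensemble, with probability tending to one. The process $\Xi_{T_N}-x$ is stationary, so this gives condition 3.

Condition 3 implies $E_{T_N}(s)\to E_\infty(s)$ for every $s$. By (1.5), the function $E_T(s)-1+s$ is convex, and its right derivative is the distribution function of $\nu_T$. These derivatives therefore converge, which is condition 2.

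Finally, condition 2 and (1.5) give $E_{T_N}\to E_\infty$ pointwise. The functions are $1$-Lipschitz, so the convergence is uniform on $[0,1]$. Then (1.7) forces $m(T_N)\to0$, and the equivalence is proved.

## 5 Examples

### 5.1 Constant density without universality

Let $\mathsf J$ be the nilpotent Jordan block of size $N$, and take $T=r\mathsf J$ with $0<r<1$. For $\beta=1$, replace $\mathsf J$ by the symmetric matrix $V^\dagger\mathsf JV$, where $V=(1+i\mathsf F)/\sqrt2$ and $\mathsf F$ reverses the order of the basis. For $\beta=4$, take the tensor product of this symmetric matrix with $1_2$.

In each case $P(\theta)$ has the eigenvalues of the matrix $[r^{|j-k|}]_{j,k=1}^N$. So $\rho=N/2\pi$ exactly, as in the circular ensemble. Testing on the constant vector, and bounding the norm by row sums, gives

$$r^N\le m(T)\le\frac2{N(1-r)}. \tag{5.1}$$

Hence, *for $r=r_N$, the spacing distribution tends to the Wigner–Dyson law if and only if $N(1-r_N)\to\infty$.*

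For $\beta=2$ and $r=e^{-t/N}$, $t>0$, the factor $\Phi(q)$ in (3.3) is independent of $\theta$. By (3.11), as $N\to\infty$ it tends to

$$1+12\Big(\int_0^1(1-u)e^{-2tu}\,du\Big)^2-24\int_0^1u(1-u)e^{-2tu}\,du.$$

This tends to $0$ as $t\to0$ and to $1$ as $t\to\infty$, so it takes every value in $(0,1)$.

The same failure occurs with the density found in [1]. The mean $(\mu+r\mathsf J)(1+\bar\mu r\mathsf J)^{-1}$ has all its eigenvalues equal to $\mu$, so it gives exactly the density of $T=\mu1_N$. Its measure $P\,d\theta$ is the image of that of $r\mathsf J$ under a Möbius map of the circle, so it also satisfies (5.1).

### 5.2 Conditions on the norm of the mean

Put $\delta_N=1-\|T_N\|$.

*If $N\delta_N\to\infty$, the three conditions of the introduction hold. If $N\delta_N^2\to\infty$, the sine process is the limit at every sequence of points $x_N$. Neither hypothesis can be replaced by a weaker condition on $\delta_N$.*

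For a vector $y=(1-e^{-i\theta}T)w$, equation (2.3) gives $y^\dagger Py=|w|^2-|Tw|^2$. Since $|y|$ lies between $|w|-|Tw|$ and $|w|+|Tw|$, we get $\delta/2\le P\le2/\delta$. Therefore $m(T)\le2/(N\delta)$. By (2.7), also $\omega_*(J)\le4|J|/(N\delta^2)$. This proves the two positive statements.

The first hypothesis is optimal by Section 5.1. For the second, take $T={\rm diag}(r,-r,\dots,-r)$ with $r=1-\delta$. The arc $|\theta|\le\delta$ has one weight at least $1/(2\pi)$, and the others are at most $\delta^2$. Its unfolded length is thus at most $1+N\delta^2$. If $N\delta_N^2$ is bounded along a subsequence, (4.1) fails at $x_N=0$.

In this last example $m(T)\le2/N$. So universality can hold at a typical point while failing at a prescribed one.

### 5.3 A fixed matrix plus a Cauchy matrix

Let $H_0$ be any self adjoint matrix over $\mathbb F$, with eigenvalues $e_1\le\dots\le e_N$. Let $H_1$ belong to the Cauchy (Lorentzian) ensemble [4], whose p.d.f. is proportional to $\det(1+H_1^2)^{-\beta(N-1)/2-1}$. Consider $H=H_0+wH_1$ with $w>0$.

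The p.d.f. of $H$ is proportional to $|\det(H-Z)|^{-\beta(N-1)-2}$, where $Z=H_0+iw$. The Cayley transform carries the Cauchy ensemble to the circular ensemble [4]. It follows that $S=(H-i)(H+i)^{-1}$ has the law (1.2), with the normal mean $T=(Z-i)(Z+i)^{-1}$. Changing variables in (1.4) gives

$$m(T)=\frac1{\pi N}\int_{-\infty}^\infty\max_j\frac w{(x-e_j)^2+w^2}\,dx=\frac1N+\frac2{\pi N}\sum_{j=1}^{N-1}\arctan\frac{e_{j+1}-e_j}{2w}.$$

Now let $H_0$ and $w$ depend on $N$ in any way. *The mean distribution of the unfolded spacings of $H$ tends to the Wigner–Dyson law if and only if, for each $\epsilon>0$, only $o(N)$ of the spacings of $H_0$ exceed $\epsilon w$.*

## References

1. T.H. Baker, P.J. Forrester and P.A. Pearce, Random matrix ensembles with an effective extensive external charge, arXiv:cond-mat/9803355.
2. F. Barra and P. Gaspard, On the level spacing distribution in quantum graphs, *J. Stat. Phys.* **101** (2000).
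3. G. Berkolaiko and B. Winn, Relationship between scattering matrix and spectrum of quantum graphs, arXiv:0801.4104.
4. P.W. Brouwer, Generalized circular ensemble of scattering matrices for a chaotic cavity with non-ideal leads, *Phys. Rev. B* **51** (1995); arXiv:cond-mat/9501025.
5. Z. Che and B. Landon, Local spectral statistics of the addition of random matrices, *Probab. Theory Relat. Fields* **175** (2019).
6. D.N. Clark, One dimensional perturbations of restricted shifts, *J. Analyse Math.* **25** (1972).
7. P.J. Forrester, *Log-Gases and Random Matrices*, Princeton University Press, 2010.
8. Y.V. Fyodorov, B.A. Khoruzhenko and A. Nock, Universal K-matrix distribution in $\beta=2$ ensembles of random matrices, arXiv:1304.4368.
9. Y.V. Fyodorov and D.V. Savin, Random matrix theory for chaotic wave scattering and transport, arXiv:2606.10957.
10. L.K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*, American Mathematical Society, 1963.
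11. M.L. Mehta, *Random Matrices*, 2nd ed., Academic Press, 1991.
12. P.A. Mello, P. Pereyra and T.H. Seligman, *Ann. Phys.* **161** (1985) 254.
13. Yu.A. Neretin, Hua-type integrals over unitary groups and over projective limits of unitary groups, *Duke Math. J.* **114** (2002).
14. V.P. Potapov, The multiplicative structure of $J$-contractive matrix functions, *Amer. Math. Soc. Transl. (2)* **15** (1960).
15. B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, 1970.
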